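# Multirate Scaled Proximal Gradient Methods for Multiobjective Optimization: Sharp Linear Convergence and Optimal Complexity for Each Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled proximal gradient methods of Chen, Tang and Yang solve strongly convex multiobjective composite problems at rates determined by the largest of the condition numbers $\kappa_1,\dots,\kappa_m$ of the objectives. We first prove that their basic method contracts by the factor $1-1/\max_i\kappa_i$. This is the square of the known factor, and it is sharp. We then remove the maximum. We propose a multirate method that reaches relative accuracy $\delta$, at a point no worse than the initial one in any objective, with $1+\lceil\sqrt{\kappa_i}\ln(1/\delta)\rceil$ gradients of the $i$-th objective. The same order holds, up to an additive term independent of $\delta$, when all curvature parameters are unknown. Finally, we determine the exact leading constant in the complexity of each objective and attain all these constants with one method.

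**Keywords** Multiobjective optimization · Proximal gradient method · Linear convergence · Oracle complexity

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60

## 1 Introduction

A multiobjective optimization problem asks for a Pareto solution, at which no objective can be decreased without increasing another. Descent methods, such as those of Fliege and Svaiter [6] and Tanabe et al. [16], need no prescribed weights and return a point that is at least as good as the initial one in every objective. Minimizing a weighted sum chosen in advance gives no such guarantee.

We study the multiobjective composite optimization problem
$$
\min_{x\in\mathbb R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m. \tag{MCOP}
$$
Here $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, and $g_i$ is proper, convex and lower semicontinuous. Put $\kappa_i:=L_i/\mu_i$ and $\kappa:=\max_i\kappa_i$.

Tanabe et al. [17] obtained the contraction factor $\sqrt{1-\min_i\mu_i/\max_iL_i}$ for the multiobjective proximal gradient method. Chen, Tang and Yang [2] divided each objective by its own smoothness constant. Their scaled method (SPGMO) has the factor $\sqrt{1-1/\kappa}$, which is still the one quoted in [3]. Their accelerated version (ASPGMO), built on [18], reduces a merit function at the rate $(1-\kappa^{-1/2})^k$. Other accelerated methods and complexity bounds for smooth multiobjective problems appear in [11, 15].

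Scaling removes differences in the magnitude of the objectives, but not differences in their conditioning. One ill-conditioned objective makes the ASPGMO compute on the order of $\sqrt\kappa\ln(1/\delta)$ gradients of *every* objective. The methods for finite maxima in [12, Section 2.3] and [25] also evaluate all gradients together. Separate gradient counts are known for the terms of a sum, through gradient sliding [7, 9, 14], and for the blocks of a saddle-point problem [13, 24]. In the present problem, however, the weights that lead to a point below $F(x^0)$ are unknown. Can (MCOP) be solved with each objective evaluated only as often as if it were minimized alone?

We show that it can. Our contributions are the following.

(i) The SPGMO satisfies $\|x^{k+1}-x^*\|\le(1-1/\kappa)\|x^k-x^*\|$ under the hypotheses of [2, Theorem 4.1], and this factor is attained (Theorem 3.2).

(ii) For arbitrary gradient budgets $N_1,\dots,N_m$, a multirate method achieves the rate $\max_i(1-\kappa_i^{-1/2})^{N_i}$ (Theorem 4.1). Equal budgets give the rate of the ASPGMO. Unequal budgets replace $\sqrt\kappa$ by $\sqrt{\kappa_i}$ in the cost of the $i$-th objective, with no dependence on $m$. To our knowledge, this is the first such bound for (MCOP).

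(iii) A variant that knows neither $\mu_i$ nor $L_i$ has the same order of complexity, up to an additive term (Theorem 5.1). This answers a question in the conclusions of [2].

(iv) Let
$$
r_i:=-2\ln\bigl(1-\kappa_i^{-1/2}\bigr).
$$
Every deterministic method needs $\ln(1/\delta)/r_i-O(1)$ evaluations of $f_i$ in the worst case. One method needs only $(1+o(1))\ln(1/\delta)/r_i$ as $\delta\to0$, for all $i$ simultaneously (Theorems 6.1 and 6.2). For a single objective this constant is known from [4, 22, 23].

Section 2 collects notation and two lemmas. Section 3 gives the sharp rate of the SPGMO. Section 4 introduces the multirate method, and Section 5 treats unknown parameters. Section 6 determines the optimal constants, and Section 7 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $\preceq$ for the componentwise order. Let $D:=\bigcap_i\operatorname{dom}g_i$ and $x^0\in D$. We assume $0<\mu_i<L_i$; the strict inequality can always be arranged by decreasing $\mu_i$. An *evaluation of $f_i$* returns $f_i(y)$ and $\nabla f_i(y)$ at one point $y$. As in [2], subproblems built from quadratic models and the functions $g_i$ are solved exactly.

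A convex $\ell$-smooth function $\psi$ has an $\ell$-Lipschitz gradient and satisfies
$$
\psi(y')\ge\psi(y)+\langle\nabla\psi(y),y'-y\rangle+\frac1{2\ell}\|\nabla\psi(y')-\nabla\psi(y)\|^2. \tag{1}
$$
Conversely, finitely many points, values and gradients that satisfy (1) for all ordered pairs come from some convex $\ell$-smooth function [20, Theorem 4].

**Definition 2.1.** A point $x^*\in D$ is a Pareto solution if no $x$ satisfies $F(x)\preceq F(x^*)$ and $F(x)\ne F(x^*)$.

For $x\in D$ and $\alpha\in\mathbb R^m_{++}$, we use the merit functions of [19] in the scaled form of [2]:
$$
u^\alpha(x):=\sup_{z\in D}\min_{i\in[m]}\frac{F_i(x)-F_i(z)}{\alpha_i},
$$
$$
w^\alpha(x):=\max_{z\in D}\min_{i\in[m]}\left\{\frac{\langle\nabla f_i(x),x-z\rangle+g_i(x)-g_i(z)}{\alpha_i}-\frac12\|z-x\|^2\right\}.
$$
Both are nonnegative. The accelerated rate in [2] is stated for $u^L$, and $u^L\le u^\mu\le\kappa u^L$.

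**Definition 2.2.** For $\delta\in(0,1)$, a point $\hat x$ is a *$\delta$-solution* if
$$
F(\hat x)\preceq F(x^0)\qquad\text{and}\qquad u^\mu(\hat x)\le\delta\,w^\mu(x^0).
$$

The iterates of the SPGMO and the ASPGMO satisfy the first condition. Without it, one could minimize a single objective over $D$ and ignore the others.

**Lemma 2.1.** *Let $H_1,\dots,H_p$ be lower semicontinuous and $1$-strongly convex, with $C:=\bigcap_j\operatorname{dom}H_j\neq\emptyset$. Let $z^+$ be the minimizer of $\max_jH_j$ and $v$ its minimum. Then some $\lambda\in\Delta_p$ satisfies*
$$
\max_jH_j(z)\ge\sum_j\lambda_jH_j(z)\ge v+\frac12\|z-z^+\|^2\qquad\text{for all }z\in C.
$$

*Proof.* The convex set $\{t\in\mathbb R^p:H(z)\preceq t\text{ for some }z\in C\}$ does not meet $(-\infty,v)^p$. Separation gives $\lambda\in\Delta_p$ with $\sum_j\lambda_jH_j\ge v$ on $C$. This sum is $1$-strongly convex and is at most $v$ at $z^+$. Hence $z^+$ minimizes it on $C$, and the inequality follows. ∎

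**Lemma 2.2.** *Let $x\in D$.*

*(i) If $\alpha\preceq c\alpha'$ with $c\ge1$, then $w^{\alpha'}(x)\le c^2w^\alpha(x)$.*

*(ii) We have $u^\mu(x)\le w^\mu(x)\le\kappa u^\mu(x)$, and $w^\mu(x)\le\kappa_i(F_i(x)-\min F_i)/\mu_i$ for every $i$.*

*Proof.* Let $z$ attain $w^{\alpha'}(x)$, and put $z_c=x+(z-x)/c$. By convexity of $g_i$,
$$
\langle\nabla f_i(x),x-z_c\rangle+g_i(x)-g_i(z_c)\ge\frac{\alpha_i'}{c}\Bigl(w^{\alpha'}(x)+\frac12\|z-x\|^2\Bigr).
$$
Using $z_c$ in the definition of $w^\alpha(x)$ gives (i). For $\alpha'=\mu$ and $c\ge\kappa_i$, the same inequality and smoothness give $F_i(x)-F_i(z_c)\ge\mu_iw^\mu(x)/c$. The choices $c=\kappa$ and $c=\kappa_i$ yield the two upper bounds in (ii). The inequality $u^\mu\le w^\mu$ follows from strong convexity. ∎

## 3 Scaled proximal gradient method for MCOPs

The SPGMO sets $x^{k+1}=x^k+d^k$, where $d^k$ solves
$$
\min_{d\in\mathbb R^n}\max_{i\in[m]}\left\{\frac{\langle\nabla f_i(x^k),d\rangle+g_i(x^k+d)-g_i(x^k)}{L_i}+\frac12\|d\|^2\right\}. \tag{2}
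$$

**Theorem 3.1** ([2, Theorem 4.1]; see also [17, Theorem 5.3]). *The iterates of the SPGMO converge to a Pareto solution $x^*$, and $\|x^{k+1}-x^*\|\le\sqrt{1-1/\kappa}\,\|x^k-x^*\|$.*

For one objective the exact factor is $1-1/\kappa$ [21]. The usual proof treats $x^*$ as the fixed point of a contraction. It does not carry over, because each step of the SPGMO acts on a different weighted sum, which $x^*$ need not minimize. We use a monotone quantity instead.

**Theorem 3.2.** *The iterates of the SPGMO satisfy*
$$
\|x^{k+1}-x^*\|\le\Bigl(1-\min_{i\in[m]}\frac{\mu_i}{L_i}\Bigr)\|x^k-x^*\|\qquad\text{for all }k\ge0.
$$

*Proof.* After dividing $F_i$ by $L_i$ and translating, we may assume $L_i=1$ and $x^*=0$. Put $q=1/\kappa$ and $\rho=1-q$. Fix $k$, take $\lambda$ from Lemma 2.1 for (2), and write $f_\lambda=\sum_i\lambda_if_i$ and $g_\lambda=\sum_i\lambda_ig_i$. For $z\in D$, the lemma gives
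$$
\begin{aligned}
&\langle\nabla f_\lambda(x^k),z-x^k\rangle+g_\lambda(z)-g_\lambda(x^k)+\langle d^k,z-x^{k+1}\rangle\\
&\qquad\ge\max_i\{\langle\nabla f_i(x^k),d^k\rangle+g_i(x^{k+1})-g_i(x^k)\}.
\end{aligned}
$$
Taking $z=x^k$, we obtain
$$
\langle\nabla f_i(x^k),d^k\rangle+g_i(x^{k+1})-g_i(x^k)\le-\|d^k\|^2,\qquad i\in[m]. \tag{3}
$$
Bounding the maximum below by the $\lambda$-average, we obtain
$$
\langle\nabla f_\lambda(x^k)+d^k,x^{k+1}-z\rangle+g_\lambda(x^{k+1})-g_\lambda(z)\le0,\qquad z\in D. \tag{4}
$$

We first bound the steps. Average (3) at iteration $k+1$ with the weights $\lambda$, and add (4) with $z=x^{k+2}$. This gives
$$
\|d^{k+1}\|^2\le\langle d^k-\nabla f_\lambda(x^{k+1})+\nabla f_\lambda(x^k),d^{k+1}\rangle\le\rho\|d^k\|\|d^{k+1}\|,
$$
because $\frac12\|\cdot\|^2-f_\lambda$ is convex and $\rho$-smooth. Thus $\|d^{k+1}\|\le\rho\|d^k\|$ for all $k$, and
$$
\|x^k\|\le\sum_{j\ge k}\|d^j\|\le\|d^k\|/q. \tag{5}
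$$

Next, $\psi_i=f_i-\frac q2\|\cdot\|^2$ is convex and $\rho$-smooth. Define
$$
E_i(x):=\rho\bigl(\psi_i(x/\rho)-\psi_i(0)\bigr)+g_i(x)-g_i(0).
$$
Expanding at $x^k$, bound $\psi_i(x^{k+1}/\rho)$ above by smoothness and $\psi_i(z/\rho)$ below by convexity. Since $x^{k+1}-\rho x^k=d^k+qx^k$, we get, for $z\in D$,
$$
E_i(x^{k+1})-E_i(z)\le\langle\nabla f_i(x^k)-qx^k,x^{k+1}-z\rangle+g_i(x^{k+1})-g_i(z)+\frac12\|d^k+qx^k\|^2. \tag{6}
$$
For $z=x^k$, inequalities (3) and (5) yield
$$
E_i(x^{k+1})-E_i(x^k)\le\frac12\bigl(q^2\|x^k\|^2-\|d^k\|^2\bigr)\le0.
$$
The function $E_i$ is lower semicontinuous, $E_i(0)=0$ and $x^k\to0$. Therefore $E_i(x^k)\ge0$ for all $i$ and $k$.

Finally, take $z=0$ in (6), average with $\lambda$, and use (4):
$$
0\le-\langle d^k+qx^k,x^{k+1}\rangle+\frac12\|d^k+qx^k\|^2=\frac{\rho^2}2\|x^k\|^2-\frac12\|x^{k+1}\|^2. \qquad ∎
$$

**Example 3.1.** Let $f_i(x)=\frac{\mu_i}2x_1^2+\frac{L_i}2x_2^2$, $g_i=0$ and $x^0=(1,0)$. Then $x^*=0$ and $d^k=-x^k/\kappa$. Theorem 3.2 therefore holds with equality at every step, for every choice of the parameters.

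## 4 Multirate scaled proximal gradient method for MCOPs

Example 3.1 shows that the worst objective determines the cost of the SPGMO. We now let each objective be evaluated at its own frequency. Define
$$
h_i(z):=\frac{F_i(z)-F_i(x^0)}{\mu_i},\qquad\Phi:=\max_{i\in[m]}h_i,\qquad\Phi^*:=\min\Phi=-u^\mu(x^0),
$$
$$
Q_i(z;y):=\frac{f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(x^0)}{\mu_i}+\frac12\|z-y\|^2.
$$
Strong convexity and smoothness give
$$
Q_i(z;y)\le h_i(z)\le Q_i(z;y)+\frac{\kappa_i-1}2\|z-y\|^2. \tag{7}
$$

**Lemma 4.1.** *The unique minimizer $x^\circ$ of $\Phi$ is a Pareto solution with $F(x^\circ)\preceq F(x^0)$. For $x\in D$,*
$$
\max\Bigl\{u^\mu(x),\frac12\|x-x^\circ\|^2\Bigr\}\le\Phi(x)-\Phi^*.
$$

*Proof.* We have $\Phi^*\le\Phi(x^0)=0$. Any $x$ with $F(x)\preceq F(x^\circ)$ also minimizes $\Phi$, so it equals $x^\circ$. The distance bound follows from $1$-strong convexity. For $z\in D$, choosing an index with $h_i(z)=\Phi(z)$ shows that $\min_i\{h_i(x)-h_i(z)\}\le\Phi(x)-\Phi^*$. ∎

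Given positive integers $N_1,\dots,N_m$, we assign to objective $i$ the grid $T_i$ and merge the grids:
$$
T_i:=\{0,1/N_i,2/N_i,\dots,1\},\qquad\bigcup_iT_i=\{0=t_0<t_1<\dots<t_K=1\}. \tag{8}
$$

**Algorithm 1: Multirate scaled proximal gradient method**

*Require:* $x^0\in D$ and $N_1,\dots,N_m$.

1. Set $\beta=\max_i(1-\kappa_i^{-1/2})^{N_i}$ and $\theta_i=1-\beta^{1/N_i}$.
2. Let $z^0$ be the minimizer and $v_0=-w^\mu(x^0)$ the minimum of $\max_iQ_i(\cdot\,;x^0)$.
3. For $k=0,\dots,K-1$:
   - For each $i$ with $t_k\in T_i$, evaluate $f_i$ at $y_i=(x^k+\theta_iz^k)/(1+\theta_i)$ and set
   $$M_i(z):=\max\Bigl\{Q_i(z;y_i),\ v_k+\frac12\|z-z^k\|^2\Bigr\}.$$
   Leave the other models $M_i$ unchanged.
   - Let $z^{k+1}$ be the minimizer and $v_{k+1}$ the minimum of $\max_iM_i$.
   - Set $x^{k+1}=\gamma_kx^k+(1-\gamma_k)z^{k+1}$, where $\gamma_k=\beta^{t_{k+1}-t_k}$.
4. Return $\hat x=x^K$ if $v_K\le\beta v_0$, and $\hat x=x^0$ otherwise.

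The formula for $y_i$ is Nesterov's [12]. Keeping a quadratic lower model is the idea of quadratic averaging [5], and the control of the movement of $z^k$ is inspired by bundle-level methods [8]. The new feature is that each objective keeps the quadratic from its own last evaluation. Any later movement of $z^k$ then forces an increase of the lower bound $v_k$. Since the models are combined by a maximum, the same increase compensates the errors of all objectives.

### 4.1 Linear convergence with separate budgets

**Lemma 4.2.** *We have $v_0\le v_1\le\dots\le v_K\le\Phi^*$. If $t_j<t_l$ are consecutive points of $T_i$, then*
$$
h_i(x^l)-v_l\le(1-\theta_i)\bigl(h_i(x^j)-v_j\bigr).
$$

*Proof.* By (7), Lemma 2.1 and induction, all models $M_i$ and all quadratics $v_k+\frac12\|\cdot-z^k\|^2$ lie below $\Phi$. Hence $v_k\le\Phi^*$. At iteration $k$ at least one model is renewed, and this model is at least $v_k$ everywhere. Hence $v_{k+1}\ge v_k$.

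Write $\theta=\theta_i$ and $y=(x^j+\theta z^j)/(1+\theta)$. Since $\gamma_j\cdots\gamma_{l-1}=1-\theta$, we have
$$
x^l=(1-\theta)x^j+\theta\bar z,
$$
where $\bar z$ is a convex combination of $z^{j+1},\dots,z^l$. The model $M_i$ is the same in iterations $j,\dots,l-1$, so $M_i(z^k)\le v_k\le v_l$ for $j<k\le l$. Convexity gives $M_i(\bar z)\le v_l$, that is,
$$
Q_i(\bar z;y)\le v_l,\qquad\frac12\|\bar z-z^j\|^2\le v_l-v_j. \tag{9}
$$
By $1$-strong convexity of $Q_i(\cdot\,;y)$, (7) and (9),
$$
Q_i(x^l;y)\le(1-\theta)h_i(x^j)+\theta v_l-\frac{\theta(1-\theta)}2\|\bar z-x^j\|^2. \tag{10}
$$
The choice of $\beta$ gives $\theta\le\kappa_i^{-1/2}$, so $(\kappa_i-1)\theta^2\le1-\theta^2$. Moreover,
$$
x^l-y=\theta\,\frac{(\bar z-z^j)+\theta(\bar z-x^j)}{1+\theta}.
$$
Convexity of the squared norm and (9) therefore yield
$$
\frac{\kappa_i-1}2\|x^l-y\|^2\le(1-\theta)(v_l-v_j)+\frac{\theta(1-\theta)}2\|\bar z-x^j\|^2. \tag{11}
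$$
Adding (10) and (11) and using (7) proves the claim. ∎

**Theorem 4.1.** *Algorithm 1 evaluates $f_i$ at most $N_i+1$ times. Its output satisfies $F(\hat x)\preceq F(x^0)$ and*
$$
\max\Bigl\{u^\mu(\hat x),\frac12\|\hat x-x^\circ\|^2\Bigr\}\le\max_{i\in[m]}\Bigl(1-\sqrt{\frac{\mu_i}{L_i}}\Bigr)^{N_i}w^\mu(x^0).
$$
*In particular, $N_i=\lceil\sqrt{\kappa_i}\ln(1/\delta)\rceil$ gives a $\delta$-solution.*

*Proof.* Apply Lemma 4.2 along $T_i$. Since $h_i(x^0)=0$ and $(1-\theta_i)^{N_i}=\beta$, we get $h_i(x^K)\le v_K-\beta v_0$ for every $i$. If $v_K-\beta v_0\le0$, the output is $x^K$. Otherwise it is $x^0$, and $\Phi(x^0)=0$. In both cases,
$$
\Phi(\hat x)\le\min\{0,v_K-\beta v_0\}\le\min\{0,\Phi^*+\beta w^\mu(x^0)\}.
$$
Lemma 4.1 completes the proof. ∎

**Remark 4.1.**

(i) By Lemma 2.2(ii), the budget needed for $u^\mu(\hat x)\le\varepsilon<w^\mu(x^0)$ is at most
$$
\Bigl\lceil\sqrt{\kappa_i}\,\ln\frac{\kappa_i(F_i(x^0)-\min F_i)}{\mu_i\varepsilon}\Bigr\rceil .
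$$
No other objective appears in this bound, even inside the logarithm.

(ii) Suppose that one evaluation of $f_i$ costs $c_i$. The coefficient of $\ln(1/\delta)$ in the total evaluation cost falls from $\sqrt\kappa\sum_ic_i$ for the ASPGMO to $\sum_ic_i\sqrt{\kappa_i}$. The ratio can be arbitrarily large.

(iii) Each subproblem has the form of the ASPGMO subproblem, with $m$ additional affine terms in the maximum. If the budgets are rounded up to powers of two, the grids are nested and $K=\max_iN_i$. The number of subproblems then has the same order as for the ASPGMO.

## 5 Multirate method with unknown parameters for MCOPs

Algorithm 1 is well defined for any estimates $0<\mu_i'<L_i'$. We start from the Barzilai–Borwein quotients [1], which [2] uses as scaling parameters. An estimate is changed only when the data of its own objective contradict it. Write
$$
R_i(y',y):=f_i(y')-f_i(y)-\langle\nabla f_i(y),y'-y\rangle.
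$$

**Algorithm 2: Multirate method with unknown parameters**

*Require:* $x=x^0\in D$ and any $x'\ne x^0$.

1. Set $a_i=b_i=\langle\nabla f_i(x')-\nabla f_i(x^0),x'-x^0\rangle/\|x'-x^0\|^2$.
2. Repeat the following stage:
   - Set $\mu_i'=a_i/2$, $L_i'=\mu_i'+2b_i$, $\kappa_i'=L_i'/\mu_i'$ and $\kappa'=\max_i\kappa_i'$.
   - Run Algorithm 1 from $x$ with these parameters and $N_i=\lceil2\sqrt{\kappa_i'}\ln\kappa'\rceil$. Evaluate every $f_i$ at its output $\hat x$.
   - For each $i$, test the following inequalities on all ordered pairs of points at which $f_i$ was evaluated in this stage:
   $$R_i(y',y)\ge\frac{a_i}2\|y'-y\|^2,\qquad R_i(y',y)\ge\frac1{2b_i}\|\nabla f_i(y')-\nabla f_i(y)\|^2. \tag{12}$$
   Halve $a_i$ if the first fails for some pair, and double $b_i$ if the second does.
   - If no test fails, accept the stage and set $x=\hat x$. Otherwise keep $x$.

**Theorem 5.1.** *For every $\delta\in(0,1)$, the current point of Algorithm 2 becomes and remains a $\delta$-solution after at most*
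$$
C\sqrt{\kappa_i}\,\bigl(\ln(1/\delta)+m\ln^2(2\kappa)\bigr)
$$
*evaluations of $f_i$, $i\in[m]$, where $C$ is an absolute constant.*

*Proof.* Initially $a_i=b_i\in[\mu_i,L_i]$. The first test can fail only if $a_i>\mu_i$, and by (1) the second only if $b_i<L_i$. Hence $b_i/a_i\le4\kappa_i$ and $5\le\kappa_i'\le17\kappa_i$ throughout. Each rejection at least doubles some ratio $b_i/a_i$, so at most $\nu:=m\log_2(4\kappa)$ stages are rejected.

Consider an accepted stage and a tested pair, and put $d=y'-y$ and $p=\nabla f_i(y')-\nabla f_i(y)$. The first test, used in both orders, gives $\langle p,d\rangle\ge a_i\|d\|^2$. Thus $\|p-\mu_i'd\|\le\|p\|$, and (12) yields
$$
R_i(y',y)-\frac{\mu_i'}2\|d\|^2\ge\frac12R_i(y',y)\ge\frac1{4b_i}\|p-\mu_i'd\|^2.
$$
So the observed data of $f_i-\frac{\mu_i'}2\|\cdot\|^2$ satisfy (1) with $\ell=2b_i$. By interpolation, some $\mu_i'$-strongly convex and $L_i'$-smooth function has the same values and gradients as $f_i$ at all points of the stage.

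Algorithm 1 behaves identically on these interpolating functions, and the values of $F$ and $w^{\mu'}$ at $x$ and $\hat x$ are unchanged. Applying Theorem 4.1 and Lemma 2.2(ii) to them, we obtain
$$
F(\hat x)\preceq F(x),\qquad w^{\mu'}(\hat x)\le\kappa'\cdot(\kappa')^{-2}w^{\mu'}(x)=w^{\mu'}(x)/\kappa'.
$$

By Lemma 2.2(i), a rejected stage multiplies $w^{\mu'}(x)$ by at most $4$. The same lemma gives $w^{\mu'}(x^0)\le4w^\mu(x^0)$ initially, and $w^\mu\le\kappa^2w^{\mu'}$ at all times, since $\mu'\preceq\kappa\mu$. Let $\Sigma$ be the sum of $\ln\kappa'$ over the stages accepted so far. Then
$$
u^\mu(x)\le w^\mu(x)\le\kappa^24^{\nu+1}e^{-\Sigma}w^\mu(x^0).
$$
Hence $x$ is a $\delta$-solution once $\Sigma\ge\ln(\kappa^24^{\nu+1}/\delta)$. When this first happens, the sum of $\ln\kappa'$ over all stages is at most $\ln(\kappa^24^{\nu+1}/\delta)+(\nu+1)\ln(17\kappa)$. Each stage uses at most $N_i+2\le11\sqrt{\kappa_i}\ln\kappa'$ evaluations of $f_i$, and the bound follows. ∎

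## 6 Multirate method with optimal acceleration for MCOPs

We return to known parameters and determine the coefficient of $\ln(1/\delta)$ for each objective. Recall that $e^{-r_i}=(1-\kappa_i^{-1/2})^2$, so that $1/r_i\le\sqrt{\kappa_i}/2$.

### 6.1 A lower bound for each objective

We use the following result of Drori and Taylor [4, Corollary 3]. Consider the $1$-strongly convex, $\kappa_i$-smooth functions $\varphi$ on $\mathbb R^{2N+1}$ whose minimizer satisfies $\|\xi^*\|\le1$. For every deterministic method with at most $N$ evaluations and output $\hat\xi$, the supremum of $\varphi(\hat\xi)-\min\varphi$ over this class is at least $\frac12e^{-r_iN}$.

**Theorem 6.1.** *Fix the parameters $(\mu_j,L_j)_{j\in[m]}$ and an index $i$. Suppose that a deterministic method returns a $\delta$-solution of every problem with these parameters and $g=0$, in every dimension, using at most $N$ evaluations of $f_i$. Then, however often it evaluates the other objectives,*
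$$
N\ge\frac{\ln(1/\delta)-\ln(2\kappa_i^2)}{r_i}.
$$

*Proof.* Put $\varepsilon=e^{-r_iN}/(24\sqrt{\kappa_i})$. For $x=(\xi,t)\in\mathbb R^{2N+1}\times\mathbb R$ and $\varphi$ in the class above, take $x^0=0$ and
$$
f_i(x)=\mu_i\Bigl(\varphi(\xi)+\frac{t^2}2\Bigr),\qquad f_j(x)=\mu_j\Bigl(\frac12\|x\|^2+\frac t\varepsilon\Bigr)\quad(j\ne i).
$$
Only $f_i$ depends on $\varphi$. Hence, for some $\varphi$, the output $\hat x=(\hat\xi,\hat t)$ satisfies $\varphi(\hat\xi)-\min\varphi\ge\frac13e^{-r_iN}$.

From $f_i(\hat x)\le f_i(0)$ we get $\hat t^2\le2(\varphi(0)-\min\varphi)\le\kappa_i$. For $z=(\xi^*,\hat t-\varepsilon)$, it follows that
$$
\frac{f_i(\hat x)-f_i(z)}{\mu_i}\ge\frac13e^{-r_iN}-2\varepsilon\sqrt{\kappa_i},\qquad\frac{f_j(\hat x)-f_j(z)}{\mu_j}\ge\frac12-2\varepsilon\sqrt{\kappa_i}.
$$
Thus $u^\mu(\hat x)\ge\frac14e^{-r_iN}$. On the other hand, $w^\mu(0)\le\frac12\|\nabla\varphi(0)\|^2\le\kappa_i^2/2$. Therefore $e^{-r_iN}\le2\kappa_i^2\delta$. ∎

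In particular, a method that always evaluates all gradients together must pay the cost of the worst objective for every objective.

### 6.2 Attaining all the lower bounds

We first treat fixed weights. Inequality (14) in the proof below is of the weighted off-by-one type used in [10, 23].

**Lemma 6.1.** *Let $\omega\in\Delta_m$, let $\varphi_i$ be $1$-strongly convex and $\kappa_i$-smooth, and let $G$ be proper, convex and lower semicontinuous. Let $\bar x$ minimize $\sum_i\omega_i\varphi_i+G$. Given $x$ and $\eta\in(0,1)$, one can compute $x^+$ with*
$$
\|x^+-\bar x\|^2\le5\kappa\eta\|x-\bar x\|^2,
$$
*using proximal steps on $G$ and $N_i=\lceil\ln(1/\eta)/r_i\rceil$ evaluations of $\varphi_i$, the first of them at $x$.*

*Proof.* **The scheme.** Use the grids (8), and put $A_k=\eta^{-t_k}$. The following quantities belong to objective $i$, whose index we suppress:
$$
\rho=\eta^{1/(2N_i)},\qquad\sigma=1-\rho\le\kappa_i^{-1/2},\qquad\ell=\sigma^{-2}-1,\qquad\psi=\varphi_i-\frac12\|\cdot\|^2.
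$$
The function $\psi$ is convex and $\ell$-smooth. The objective keeps three vectors, initially $\xi=x$, $\pi=\nabla\psi(x)$ and $\zeta=x-\pi/\ell$.

Let $t_j<t_l$ be consecutive points of $T_i$. Before iteration $j$, the objective computes
$$
y=(1-\rho^2)\xi+\rho^2(\zeta+\pi/\ell),\qquad p=\nabla\psi(y),\qquad c=\xi-\sigma(p-\pi).
$$
Its first $y$ equals $x$. In iterations $j,\dots,l-1$ it supplies the affine map
$$
B_i(z)=z+p+\frac\rho\sigma(2z-c-\xi).
$$
Iteration $k$ finds $z^{k+1}$ by one proximal step on $G$, from
$$
0\in\sum_i\omega_iB_i(z^{k+1})+\partial G(z^{k+1}).
$$
After iteration $l-1$, the objective updates its vectors:
$$
\bar z=\sum_{k=j}^{l-1}\frac{A_{k+1}-A_k}{A_l-A_j}z^{k+1},\qquad\xi^+=(1+\rho)\bar z-\rho c,\qquad\pi^+=\rho\pi+\sigma p,\qquad\zeta^+=y-p/\ell.
$$
The output is $x^+=\sum_i\omega_i\xi_i$, formed from the final vectors.

**Normalization.** Let $\bar p=\nabla\psi(\bar x)$. Subtract $\bar x$ from $x,\xi,y,c,z^k$, subtract $\bar p$ from $\pi,p$, and subtract $\bar x-\bar p/\ell$ from $\zeta$. Replace $\psi$ by $\psi(\bar x+\cdot)-\psi(\bar x)-\langle\bar p,\cdot\rangle$. The formulas of each objective keep their form, and the values of $B_i$ decrease by $\nabla\varphi_i(\bar x)$. Now $\psi(0)=0$ and $\nabla\psi(0)=0$. Since $-\sum_i\omega_i\nabla\varphi_i(\bar x)\in\partial G(\bar x)$, monotonicity of $\partial G$ gives, in the new variables,
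$$
\sum_i\omega_i\langle z^{k+1},B_i(z^{k+1})\rangle\le0. \tag{13}
$$

**One update.** We have $\zeta=y^--\nabla\psi(y^-)/\ell$, where $y^-$ is the previous evaluation point (initially $y^-=x$). Put
$$
e=\psi(y^-)-\frac{\|\nabla\psi(y^-)\|^2}{2\ell},\qquad e^+=\psi(y)-\frac{\|p\|^2}{2\ell}.
$$
Applying (1) to pairs among $0,y^-,y$ gives $e,e^+\ge0$, $e^+\le\langle p,\zeta^+\rangle$ and $e^+-e\le\langle p,\zeta^+-\zeta\rangle$. Hence
$$
e^+-\rho^2e\le\langle p,\zeta^+-\rho^2\zeta\rangle=(1-\rho^2)\langle p,\xi\rangle+\frac1\ell\langle p,\rho^2\pi-p\rangle. \tag{14}
$$
Define the Lyapunov function
$$
S=\langle\xi,\xi+\sigma\pi\rangle+\frac\rho\ell\|\pi\|^2+\rho e.
$$
From $2\rho\sigma+\rho^2=1-\sigma^2=\ell\sigma^2$, we get
$$
\|\pi^+\|^2-\rho^2\|\pi\|^2+\langle p,\rho^2\pi-p\rangle=\ell\sigma^2\langle p,\pi-p\rangle=\ell\sigma\langle p,c-\xi\rangle.
$$
With (14) and $1-\rho^2=\sigma(1+\rho)$, this gives
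$$
\frac\rho\ell\bigl(\|\pi^+\|^2-\rho^2\|\pi\|^2\bigr)+\rho(e^+-\rho^2e)\le\rho\sigma\langle p,c+\rho\xi\rangle.
$$
Also $\xi^++\sigma\pi^+=(1+\rho)\bar z-\rho\xi+\sigma p$ and $\xi+\sigma\pi=c+\sigma p$. Expanding,
$$
\langle\xi^+,\xi^++\sigma\pi^+\rangle-\rho^2\langle\xi,\xi+\sigma\pi\rangle=(1-\rho^2)\langle\bar z,B_i(\bar z)\rangle-\rho\sigma\langle p,c+\rho\xi\rangle.
$$
The last two displays add up to $S^+-\rho^2S\le(1-\rho^2)\langle\bar z,B_i(\bar z)\rangle$. Since $A_j=\rho^2A_l$ and $z\mapsto\langle z,B_i(z)\rangle$ is convex,
$$
A_lS^+-A_jS\le\sum_{k=j}^{l-1}(A_{k+1}-A_k)\langle z^{k+1},B_i(z^{k+1})\rangle.
$$

**Summation.** Sum this inequality along $T_i$, average with $\omega$, and use (13). We obtain
$$
\sum_i\omega_iS_i^{\rm final}\le\eta\sum_i\omega_iS_i^{\rm initial}.
$$
Because $\rho/\ell=\sigma^2/(1+\sigma)\ge\sigma^2/2$, we always have $S\ge\frac12\|\xi\|^2$. Initially $\|\pi\|\le(\kappa_i-1)\|x\|$ and $e\le\frac{\kappa_i-1}2\|x\|^2$. Together with $\rho/\ell\le1/\kappa_i$, this gives $S_i^{\rm initial}\le\frac52\kappa_i\|x\|^2$. Convexity of the squared norm finishes the proof. ∎

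To use Lemma 6.1 for (MCOP), we add $m$ variables whose optimal values reveal suitable weights. Algorithm 1 approximates these weights, and a small maximum term absorbs the remaining error.

**Theorem 6.2.** *Let $\Lambda:=\ln(1/\delta)\ge1$. A deterministic method computes a $\delta$-solution with at most*
$$
\frac\Lambda{r_i}+C\sqrt{\kappa_i}\,\bigl(\sqrt\Lambda\,\ln(2\kappa)+\ln m\bigr)
$$
*evaluations of $f_i$, simultaneously for all $i\in[m]$, where $C$ is an absolute constant.*

*Proof.* If $w^\mu(x^0)=0$, return $x^0$. Otherwise set
$$
b=\sqrt{w^\mu(x^0)/\kappa},\qquad J=\lceil\sqrt\Lambda\rceil,\qquad\eta=\frac{\delta^{1/J}}{36\kappa},\qquad\varepsilon=\frac\eta{2m}.
$$

**Step 1: lifting.** For $X=(x,s)\in\mathbb R^n\times\mathbb R^m$, define
$$
\tilde f_i(X)=f_i(x)+\mu_i\Bigl(\frac12\|s\|^2-bs_i\Bigr),\qquad\tilde g_i(X)=g_i(x),\qquad X^0=(x^0,0).
$$
This problem has the same parameters $\mu_i,L_i$, and we mark its quantities with a tilde. Since $\frac12\|s\|^2-bs_i\ge-b^2/2$, and $\Phi^*\le-b^2$ by Lemma 2.2(ii),
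$$
\Phi(x)\le\tilde\Phi(X)+\frac{b^2}2,\qquad\tilde\Phi^*\le\Phi^*\le-b^2,\qquad\tilde w^\mu(X^0)\le2\kappa b^2. \tag{15}
$$
Let $X^*$ minimize $\tilde\Phi$. Lemma 2.1 gives $\lambda\in\Delta_m$ with
$$
\sum_i\lambda_i\tilde h_i(Z)\ge\tilde\Phi^*+\frac12\|Z-X^*\|^2,\qquad Z\in D\times\mathbb R^m. \tag{16}
$$
The point $X^*$ minimizes the left side, so its $s$-component is $b\lambda$.

**Step 2: finding the weights.** Run Algorithm 1 on the lifted problem with target accuracy $\varepsilon^2/(4\kappa)$. By Theorem 4.1 and (15), its output $X^1=(x^1,s^1)$ satisfies $\|X^1-X^*\|\le\varepsilon b$. Put
$$
\hat\lambda_i=\max\{0,s_i^1/b-\varepsilon\},\qquad\omega=\hat\lambda\Big/\sum_i\hat\lambda_i.
$$
Then $\lambda_i-2\varepsilon\le\hat\lambda_i\le\lambda_i$. Hence $\sum_i\hat\lambda_i\ge1-\eta$ and $(1-\eta)\omega\preceq\lambda$.

**Step 3: refinement.** Given a point $X$, consider
$$
P(Z)=(1-\eta)\sum_{i:\,\omega_i>0}\omega_i\tilde h_i(Z)+\eta\max_i\tilde Q_i(Z;X),
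$$
and let $\bar X$ be its minimizer. The vector $\lambda-(1-\eta)\omega$ is nonnegative and its entries sum to $\eta$. By (7), on $D\times\mathbb R^m$,
$$
\sum_i\lambda_i\tilde h_i(Z)-\frac{\kappa\eta}2\|Z-X\|^2\le P(Z)\le\tilde\Phi(Z).
$$
Combining this with (16) and $P(\bar X)\le P(X^*)\le\tilde\Phi^*$ gives
$$
\|\bar X-X^*\|\le a\|\bar X-X\|,\qquad a:=\sqrt{\kappa\eta}\le\frac16.
$$
In particular, $\|\bar X-X\|\le\frac65\|X-X^*\|$.

Apply Lemma 6.1 from $X$ to $P/(1-\eta)$, with $\varphi_i=\tilde f_i/\mu_i$ and with $G$ collecting the remaining terms. Constructing $G$ requires only the evaluations at $X$. The output satisfies
$$
\|X^+-X^*\|\le(\sqrt5+1)\,a\,\|\bar X-X\|\le4a\|X-X^*\|.
$$
Perform this step $J$ times, starting from $X^1$. Since $(16\kappa\eta)^J\le\delta$, the resulting point $X$ satisfies
$$
\|X-X^*\|^2\le\delta\varepsilon^2b^2\le\delta b^2/\kappa.
$$

**Step 4: output.** Let $\hat X=(\hat x,\hat s)$ minimize $\max_i\tilde Q_i(\cdot\,;X)+\frac\kappa2\|\cdot-X\|^2$. By (7),
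$$
\tilde\Phi(\hat X)\le\tilde\Phi^*+\frac\kappa2\|X-X^*\|^2\le\tilde\Phi^*+\frac{\delta b^2}2.
$$
Then (15) gives $\Phi(\hat x)\le0$, that is, $F(\hat x)\preceq F(x^0)$. Restricting the supremum in $\tilde u^\mu(\hat X)$ to points $(z,\hat s)$ and using Lemma 4.1, we get
$$
u^\mu(\hat x)\le\tilde u^\mu(\hat X)\le\frac{\delta b^2}2\le\delta\,w^\mu(x^0).
$$

The number of evaluations of $f_i$ is at most
$$
2+\Bigl\lceil\sqrt{\kappa_i}\ln\frac{16m^2\kappa}{\eta^2}\Bigr\rceil+J\Bigl\lceil\frac{\ln(1/\eta)}{r_i}\Bigr\rceil.
$$
The stated bound follows from $\ln(1/\eta)=\Lambda/J+\ln(36\kappa)$, $\sqrt\Lambda\le J\le2\sqrt\Lambda$ and $1/r_i\le\sqrt{\kappa_i}/2$. ∎

## 7 Conclusions

The exact contraction factor of the SPGMO is $1-\min_i\mu_i/L_i$, as for a single objective. The dependence of every gradient count on the worst condition number disappears once the objectives are evaluated at different frequencies. The deterministic complexity of the $i$-th objective is
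$$
(1+o(1))\,\frac{\ln(1/\delta)}{-2\ln\bigl(1-\sqrt{\mu_i/L_i}\bigr)}\qquad(\delta\to0),
$$
and one method attains it for all objectives.

Several questions remain.

- Our bounds count evaluations and assume exact subproblem solutions. Inexact versions and numerical performance are not studied here.
- The lower-order term in Theorem 6.2 and the additive term in Theorem 5.1 may not be optimal.
- All results assume that every $f_i$ is strongly convex. Separate budgets for problems that also contain linear or merely convex objectives deserve study.

## References

1. J. Barzilai, J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8 (1988).
2. J. Chen, L. Tang, X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253.
3. J. Chen, X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792.
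4. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68 (2022). arXiv:2101.09740.
5. D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.* 28 (2018).
6. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).
7. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
8. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149 (2015).
9. G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905.
10. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26 (2016).
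11. H. Luo, L. Tang, X. Yang. An accelerated gradient method with adaptive restart for convex multiobjective optimization problems. arXiv:2501.07863.
12. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
13. N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.
14. N. T. Nguyen, A. Gasnikov. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846.
15. P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550.
16. H. Tanabe, E. H. Fukuda, N. Yamashita. Proximal gradient methods for multiobjective optimization and their applications. *Comput. Optim. Appl.* 72 (2019).
17. H. Tanabe, E. H. Fukuda, N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. *Optim. Lett.* 17 (2023).
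18. H. Tanabe, E. H. Fukuda, N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. *Comput. Optim. Appl.* 86 (2023).
19. H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization* 73 (2024).
20. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017).
21. A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.* 178 (2018).
22. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
23. B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.* 2 (2018).
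24. J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.
25. A. Zoll, B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566.
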